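# Learning Neural Bandits through Perturbed Rewards with Few Gradient Steps: Tight Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward perturbation spares a neural bandit algorithm the construction of confidence sets, but its training remains expensive. The NPR algorithm of Jia et al. (2022) is analyzed with $\tilde O(T)$ gradient steps in each of its $T$ rounds. We determine how far this number can be reduced in the neural tangent kernel regime. With $J$ steps per round and polylogarithmically many arms, the best worst-case regret is $\tilde\Theta(T/\sqrt J)$ for ordinary gradient descent ($J\le T$), and $\tilde\Theta(T/J)$ for arbitrary stable step sizes ($J\le\sqrt T$). Hence about $\sqrt T$ steps per round are necessary and sufficient for $\sqrt T$ regret. The lower bounds hold for all positive perturbation scales, even adaptively chosen ones. The upper bounds hold for every arm set. Unlike the original guarantee, they involve neither the smallest eigenvalue of the kernel matrix nor an initial pull of every arm, and they extend to infinitely many arms.

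## 1 Introduction

In a contextual bandit problem, an agent repeatedly selects an arm described by a feature vector and observes the reward of that arm only. Neural bandit algorithms such as NeuralUCB (Zhou et al., 2020) and NeuralTS (Zhang et al., 2021) model the reward with a wide network. They explore by inverting a covariance matrix indexed by all network parameters. Jia et al. (2022) avoid this matrix. In every round, their algorithm NPR adds fresh Gaussian noise to the past rewards, retrains the network, and acts greedily. Its regret is $\tilde O(\tilde d\sqrt T)$, where $\tilde d$ is the effective dimension of the neural tangent kernel (NTK) matrix.

However, this guarantee requires $\tilde O(T)$ gradient steps per round. It also requires one initial pull of each of the $K$ arms. Moreover, it hides a factor $\sqrt{1+\lambda/\lambda_0}$, where $\lambda\ge1$ is the regularization parameter and $\lambda_0$ is the smallest eigenvalue of the NTK matrix. Jia et al. identify the model update as the computational bottleneck, and they leave cheaper updates and infinite arm sets as open directions.

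In this work, we determine the tradeoff between the number of steps and the regret, up to logarithmic factors. The obstruction is a failure of exploration. An arm with $n$ pulls should receive a perturbation of order $1/\sqrt n$. Among similar arms, a briefly trained network gives it a perturbation proportional to $\sqrt n$ instead. Each pull then makes further pulls more likely, and we prove that a constant fraction of the arms are never revisited. This happens even when the arms form a regular simplex and start with identical data. Additional noise does not help, because it multiplies all scores by the same factor.

For the matching upper bound, we use the fact that early stopping on the averaged loss acts as a regularizer that grows linearly in time. We show that this growth removes the part of the confidence width that reward perturbations cannot reach.

## 2 Related Work

Kveton et al. (2019a) analyze perturbed-history exploration in linear bandits, with a regularizer tied to the smallest eigenvalue of the initial design. An eigenvalue factor remains in NPR and in the neural ensemble method of Sun et al. (2025). Osband et al. (2018) argue that perturbed data should be supplemented by a random prior. Janz et al. (2024) and Lee & Oh (2024) analyze algorithms that perturb the regularizer as well. All these guarantees assume that the loss is minimized exactly or to high accuracy. Our upper bound perturbs only the rewards and covers every budget up to the one that gives $\sqrt T$ regret.

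Langevin-based exploration (Xu et al., 2022) is analyzed with a number of steps proportional to the condition number. Deb et al. (2024) use online gradient descent, but they randomize the arm selection explicitly and pay polynomially in $K$. Known lower bounds concern information (Ma & Scarlett, 2026) or ensemble size (Janz et al., 2026). We know of no earlier lower bound for reward perturbation in terms of its training budget.

Several of our tools are borrowed. Spectral filters are standard in inverse problems (Engl et al., 1996), and Chebyshev-type step sizes go back to Young (1953). Polynomial arguments against oblivious optimizers appear in Arjevani & Shamir (2016). Conditioning on a zero first reward of the best arm comes from the lower bound for the bootstrap in Kveton et al. (2019b). Our use of anti-concentration follows Agrawal & Goyal (2013).

## 3 Neural Bandit Learning with a Limited Training Budget

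We use the setting of Jia et al. (2022). There are $K$ arms with unit contexts $x_1,\dots,x_K$ and mean rewards $h\in[0,1]^K$. In round $t$, the agent pulls $a_t$ and observes $r_t=h_{a_t}+\xi_t$, where $\xi_t$ is conditionally 1-sub-Gaussian. With $a^*$ a best arm, the regret is
$$R_T=\mathbb E\sum\nolimits_{t=1}^T(h_{a^*}-h_{a_t}).$$
Let $H\succ0$ be the NTK matrix of a ReLU network of depth $L\ge2$, scaled to have unit diagonal (Appendix A). We assume $h^\top H^{-1}h\le S^2$.

We work throughout in the infinite-width limit (Jacot et al., 2018). The network then outputs $\langle\phi_i,\theta\rangle$ on arm $i$, where $\langle\phi_i,\phi_j\rangle=H_{ij}$ and $\theta$ is the rescaled displacement from initialization. In particular, $h_i=\langle\phi_i,\theta^*\rangle$ for some $\theta^*$ with $\|\theta^*\|\le S$. We assume $T\ge5$ and write $\Lambda=\log T$. Constants $c,C>0$ depend at most on $L$, and $\tilde O$ hides logarithms of $T$ and $K$.

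> **Algorithm 1: NPR with $J$ steps per round**
> 1. Make $t_0\ge1$ initial pulls.
> 2. For $t=t_0,\dots,T-1$:
>    - Draw fresh independent $\gamma^t_1,\dots,\gamma^t_t\sim\mathcal N(0,\sigma_t^2)$, where $\sigma_t>0$.
>    - Starting from $0$, obtain $\theta_t$ by $J$ gradient steps on $\frac1{2t}\sum_{s\le t}(\langle\phi_{a_s},\theta\rangle-r_s-\gamma_s^t)^2+\frac{\rho_t}2\|\theta\|^2$, where $\rho_t\ge0$.
>    - Pull $a_{t+1}\in\arg\max_i\langle\phi_i,\theta_t\rangle$.

Let $\Sigma_t=\frac1t\sum_{s\le t}\phi_{a_s}\phi_{a_s}^\top$, whose spectrum lies in $[0,1]$. Step sizes $\eta_1,\dots,\eta_J>0$ give
$$\theta_t=G_t(\Sigma_t)\,\frac1t\sum_{s\le t}(r_s+\gamma_s^t)\phi_{a_s},\qquad G_t(x)=\frac{1-\prod_j(1-\eta_j(x+\rho_t))}{x+\rho_t}.\tag{1}$$
We call $G_t$ the *filter*. Momentum methods have the same form, with other polynomial filters of degree less than $J$.

A filter $G$ is *stable* if $G(0)>0$ and $0\le G\le2G(0)$ on $[0,1]$. For $\tau\ge1$, it is *$\tau$-regular* if it is stable and $|G(x)-G(0)|\le\tau xG(0)$ on $[0,1]$. Steps are *short* if $\eta_j\le1/(1+\rho_t)$. The original NPR pulls each arm once and uses short steps.

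**Lemma 3.1.**

(a) Any $J$ short steps give a $J$-regular filter.

(b) Every stable polynomial filter of degree less than $J$ is $2J^2$-regular. For $\rho_t=0$, this covers all positive step sizes with $|\prod_j(1-\eta_jx)|\le1$ on $[0,1]$.

(c) Let $\rho_t=0$, and take either
$$\eta_j=1,\ \ \tau=J,\qquad\text{or}\qquad\eta_j=\sin^{-2}\frac{\pi j}{J+1},\ \ \tau=\frac{J(J+2)}3.\tag{2}$$
Then $p(x)=1-xG_t(x)$ satisfies $\max\{0,1-\tau x\}\le p(x)\le(1+\tau x)^{-1}$ on $[0,1]$.

## 4 Regret Analysis

We show that the worst-case regret is governed by $T/\sqrt\tau$. Proofs that are not given in this section appear in Appendix B.

### 4.1 Lower bound

Here $\sigma_t$ and $G_t$ may depend arbitrarily on the arm set and the history, but not on the fresh perturbations. Ties may be broken by any rule. After $t$ rounds, let $n_i$ be the number of pulls of arm $i$, and let $Y_i$ be the sum of its perturbed rewards.

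**Lemma 4.1.** Suppose $G_t$ is $\tau$-regular, all entries of $H$ are at least $1-w$, and $\tau w\le1$. Then $\theta_t=\frac{G_t(0)}t\sum_i\alpha_i\phi_i$, where
$$\alpha_i=Y_i-\frac{n_i}t\sum\nolimits_jP_{ij}Y_j.\tag{3}$$
The matrix $P$ is determined by the history, and $|P_{ij}|\le6$. If $H=(1-w)\mathbf 1\mathbf 1^\top+wI$, then for all $l,i,j$,
$$\frac{n_l}t|P_{li}-P_{lj}|\le\sqrt{(n_i+n_j)/t}.\tag{4}$$

On the simplex $H=(1-w)\mathbf 1\mathbf 1^\top+wI$, the algorithm therefore pulls an arm that maximizes $\alpha_i$. The leading term of $\alpha_i$ is a sum of $n_i$ perturbed rewards, so its variance grows with $n_i$. The next lemma shows that this feedback starves many arms.

**Lemma 4.2.** There is an absolute constant $C_0$ with the following property. Let $C_0\Lambda^3\le K\le T$ and $H=(1-w)\mathbf 1\mathbf 1^\top+wI$, with $0<\tau w\le1$. Suppose that all filters are $\tau$-regular, that $t_0\le K$, and that every observed reward is $0$. Then the expected number of arms pulled at most once in $T$ rounds is at least $K/4$.

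**Theorem 4.3.** For every $\tau\ge1$ and $C_0\Lambda^3\le K\le T$, there is a set of $K$ contexts with the following property. Consider any version of Algorithm 1 with $\tau$-regular filters and at most $K$ initial pulls, possibly chosen adaptively. There are Bernoulli rewards with $h^\top H^{-1}h\le S^2$ for which
$$R_T\ge\frac T{10}\min\Big\{\frac12,\ \frac S{\sqrt{(L+1)\tau}}\Big\}.$$

*Proof.* Let $w=1/((L+1)\tau)$ and $\varepsilon=\min\{1/2,S\sqrt w\}$. Lemma A.1 provides contexts with $H=(1-w)\mathbf 1\mathbf 1^\top+wI$. By Lemma 4.2, some arm $i$ is pulled at most once with probability at least $1/4$ in the run with zero rewards.

Give arm $i$ Bernoulli$(\varepsilon)$ rewards, and give the other arms reward $0$. Since $H\succeq wI$, we have $h^\top H^{-1}h\le\varepsilon^2/w\le S^2$. Use the same internal randomness in both runs. Independently of this randomness, the first reward of arm $i$ is $0$ with probability at least $1/2$. In that case the two runs agree until arm $i$ is pulled a second time. Hence $R_T\ge\varepsilon(T-1)/8\ge\varepsilon T/10$. ∎

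In particular, a bounded number of steps gives linear regret. The instance itself is easy, since a standard $K$-armed algorithm has regret $O(\sqrt{KT})$ on it.

### 4.2 Upper bound

Fix one of the schedules in (2), with $\tau\le T$. Define $V_t=t\Sigma_t$ and
$$A_t=V_t+\frac t\tau I,\qquad\omega_t(i)=\|\phi_i\|_{A_t^{-1}},\qquad v_t(i)=\|V_t^{1/2}A_t^{-1}\phi_i\|\le\omega_t(i).$$
We measure the size of the arm set by
$$D=1+\max_\pi\log\det\Big(I+\tau\sum\nolimits_i\pi_i\phi_i\phi_i^\top\Big),$$
where $\pi$ ranges over distributions on the arms. We have $D\le1+\log\det(I+TH)\le1+\tilde d\log(1+TK)$, where $\tilde d$ is the effective dimension of Jia et al. at $\lambda=1$.

**Lemma 4.4.** For every sequence of pulls, $\sum_{t=1}^{T-1}\min\{1,\omega_t(a_{t+1})^2\}\le6D\Lambda$.

We require a deterministic initialization that ends with $\omega_{t_0}(i)\le1$ for all $i$. Pulling each arm once achieves this. So does the following *short initialization*: pull any arm, and then keep pulling an arm with $\omega_t(i)>1$ while one exists. It uses only the contexts, and Lemma 4.4 gives $t_0\le1+6D\Lambda$. Since $A_t$ increases, all widths stay at most $1$ afterwards.

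We use the constant perturbation scale $\sigma$ given by
$$\beta=2\sqrt{D+4\Lambda}+S\sqrt{T/\tau},\qquad\sigma=\beta\sqrt\Lambda,\qquad\beta'=\beta+2\sigma\sqrt{2\log(2KT^2)}.$$
Let $\mathbb E_t$ condition on the first $t$ rounds, and put $e_t=\mathbb E_t\,\omega_t(a_{t+1})$.

**Lemma 4.5.** There is an event $E$ of probability at least $1-1/T$ on which, for all $t_0\le t<T$,
$$\sigma v_t(a^*)\le\beta\omega_t(a^*)+10\beta'e_t,\tag{5}$$
$$\mathbb E_t[h_{a^*}-h_{a_{t+1}}]\le3\beta\omega_t(a^*)+21\beta'e_t+T^{-2}.\tag{6}$$

Inequality (5) controls $v_t(a^*)$, whereas the regret depends on $\omega_t(a^*)$. Jia et al. compare these quantities within each round, which costs the eigenvalue factor. We compare them across rounds.

**Lemma 4.6.** For every arm $i$ and every $t\ge1$, we have $(t+1)\,\omega_{t+1}(i)^2\le t\,\omega_t(i)^2+v_t(i)^2$.

**Theorem 4.7.** With these choices, for every arm set,
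$$R_T\le C\beta\sqrt{T\big(t_0+D\Lambda^2\log(KT)\big)}.$$
With the short initialization, $R_T=\tilde O\big(D\sqrt T+ST\sqrt{D/\tau}\big)$.

*Proof.* Let $B_t=t\,\omega_t(a^*)^2$, so that $B_{t_0}\le t_0$. On $E$, Lemma 4.6 and (5) give
$$B_{t+1}\le\Big(1+\frac2{t\Lambda}\Big)B_t+200(\beta'/\sigma)^2e_t^2.$$
The product of the factors $1+2/(t\Lambda)$ over $t\le T$ is at most $\exp(4)$. Thus, on $E$, every $B_t$ is at most
$$\bar B=\exp(4)\Big(t_0+200(\beta'/\sigma)^2\sum\nolimits_{s=t_0}^{T-1}e_s^2\Big).$$
Jensen's inequality and Lemma 4.4 give $\mathbb E\sum_se_s^2\le6D\Lambda$. We sum (6), using $\omega_t(a^*)\le\sqrt{\bar B/t}$ and the Cauchy–Schwarz inequality, to obtain
$$R_T\le t_0+2+6\beta\sqrt{T\,\mathbb E\bar B}+21\beta'\sqrt{6D\Lambda T}.$$
The claim follows from $1\le\beta\le\sigma$ and $\beta'\le C\beta\sqrt{\Lambda\log(KT)}$. ∎

For $S=O(1)$, the second schedule in (2) with $J=\lfloor\sqrt T\rfloor$ gives regret $\tilde O(D\sqrt T)$. There is no eigenvalue factor and no additive $K$.

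The theorem also applies to an infinite subset of the unit sphere in $\mathbb R^d$, when the reward function has NTK norm at most $S$. Run the algorithm on a $1/T$-net, so that $\log K\le d\log(3T)$. By (7) in Appendix A, the discretization adds at most $CS\sqrt T$ to the regret. The bound therefore grows by a factor $\tilde O(\sqrt d)$.

We can now state the tradeoff.

**Corollary 4.8.** Let $S=1$ and $K=\lceil C_0\Lambda^3\rceil\le T$. Among versions of Algorithm 1 with at most $K$ initial pulls, the smallest worst-case regret over $K$-armed instances is

- $\tilde\Theta(T/\sqrt J)$ with short steps, for $1\le J\le T$;
- $\tilde\Theta(T/J)$ with stable filters of degree less than $J$, for $1\le J\le\sqrt T$.

*Proof.* The lower bounds follow from Theorem 4.3 and Lemma 3.1(a,b). The upper bounds follow from Theorem 4.7 with $t_0=K$ and $D\le1+K\log(1+T)$. ∎

### 4.3 Longer initialization and warm starts

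We examine two natural ways around the lower bound. The first is to pull every arm several times before using the model.

**Theorem 4.9.** For every $\tau\ge1$, there is a set of $O(\Lambda^2)$ contexts with the following property. Suppose Algorithm 1 starts with $n\le T/2$ passes over all arms and uses $\tau$-regular filters. Then some reward function with $h^\top H^{-1}h\le S^2$ gives
$$R_T\ge cT\min\{S/\sqrt\tau,\ 1/\sqrt n\}.$$

On two arms with a constant gap, $n$ passes cost $\Omega(\min\{n,T\})$. For $S=1$, every choice of $n$ thus has worst-case regret $\Omega(\min\{T/\sqrt\tau,T^{2/3}\})$. Regret $\tilde O(\sqrt T)$ still requires $\tilde\Omega(\sqrt T)$ steps per round.

The second way is to continue training from the previous model. Applying one fixed optimizer to the unregularized loss gives
$$\theta_t=p(\Sigma_t)\theta_{t-1}+G(\Sigma_t)\frac1t\sum_{s\le t}(r_s+\gamma_s^t)\phi_{a_s},\qquad p(x)=1-xG(x),\qquad\theta_{t_0-1}=0.$$

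**Theorem 4.10.** Let $G$ be $\tau$-regular, with $|p|\le1$ on $[0,1]$ and $|p|\le1/2$ on $[3/4,1]$. Let $\sigma_t>0$ be deterministic and nonincreasing, and initialize by pulling each arm once. Then some two-armed instance with $h^\top H^{-1}h\le S^2$ gives
$$R_T\ge cT\min\{1,\ S/\sqrt{\tau\Lambda}\}.$$

Both schedules in (2) satisfy these conditions, so a warm start does not improve their worst-case rates. With one step per round, the regret is $\Omega(T/\sqrt{\log T})$ on two arms.

## 5 Conclusion

The training budget of NPR can be reduced from $\tilde O(T)$ to $\sqrt T$ gradient steps per round while strengthening its regret guarantee. Among stable first-order updates, any further polynomial reduction causes a polynomial loss, at the rate $T/J$.

Our results concern the infinite-width limit, and we have not quantified the width needed to approach it. The lower bounds do not cover mini-batch noise, or optimizers such as conjugate gradients and Adam whose steps depend on the fresh perturbations. For warm starts, we leave open a penalty centered at the initialization, optimizers that change between rounds, and perturbation scales that sometimes increase.

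## A Background for the Analysis

Let $k_0(u)=1-\arccos(u)/\pi$ and $k_1(u)=uk_0(u)+\sqrt{1-u^2}/\pi$. For unit contexts with inner product $u$, the normalized NTK is $k(u)=(N_L+s_L)/(L+1)$, where
$$s_1=N_1=u,\qquad s_{l+1}=k_1(s_l),\qquad N_{l+1}=N_lk_0(s_l)+s_{l+1}.$$
This is Definition B.1 of Jia et al. divided by $(L+1)/2$.

By induction, $k$ is continuous and nondecreasing on $[0,1]$, with $k(1)=1$ and $k(0)\le L/(L+1)$. Since $k_1(u)\ge u$, the same recursion gives $1-k(u)\le C\arccos u$. Hence the feature map satisfies
$$\|\phi(x)-\phi(x')\|^2\le C\|x-x'\|.\tag{7}$$

**Lemma A.1.** Partition the arms into blocks, and let $M_{ij}$ be the indicator that $i$ and $j$ share a block. Let $w_1\ge0$ and $w_2>0$ satisfy $w_1+w_2\le1/(L+1)$. Then there are unit contexts with
$$H=(1-w_1-w_2)\mathbf 1\mathbf 1^\top+w_1M+w_2I.$$

*Proof.* Choose $0\le u_0\le u_1<1$ with $k(u_0)=1-w_1-w_2$ and $k(u_1)=1-w_2$. The matrix $u_0\mathbf 1\mathbf 1^\top+(u_1-u_0)M+(1-u_1)I$ is positive definite with unit diagonal. Take vectors with this Gram matrix. Replacing each $x$ by $(x,x)/\sqrt2$ also meets the symmetry assumption of Jia et al. ∎

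**Lemma A.2** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11). Let $\psi_1,\psi_2,\dots$ be predictable vectors. Fix $\mu>0$, and let $U_t=\mu I+\sum_{s\le t}\psi_s\psi_s^\top$. Then
$$\sum\nolimits_{s\le t}\min\{1,\|\psi_s\|^2_{U_{s-1}^{-1}}\}\le2\log\det(U_t/\mu).$$
Moreover, with probability at least $1-\delta$,
$$\Big\|\sum\nolimits_{s\le t}\xi_s\psi_s\Big\|_{U_t^{-1}}^2\le\log\det(U_t/\mu)+2\log(1/\delta).$$

We also use the Markov brothers' inequality: a polynomial of degree at most $J$ that is bounded by $1$ in absolute value on $[0,1]$ is $2J^2$-Lipschitz there. For a standard normal $z$, we use $\mathbb P(z\ge1)\ge0.15$ and $\mathbb P(|z|\le1)\ge0.68$. For $q\ge1$, we use $e^{-q^2/2}/(6q)\le\mathbb P(z\ge q)\le e^{-q^2/2}$.

## B Proofs of the Results in Sections 3 and 4

### B.1 Proof of Lemma 3.1

We drop the index $t$.

(a) We have $G(x)=\sum_j\eta_j\prod_{l>j}(1-\eta_l(x+\rho))$. Each factor equals $(1-\eta_l\rho)(1-\eta_l'x)$, where $\eta_l'=\eta_l/(1-\eta_l\rho)\in(0,1]$. Hence $(1-x)^JG(0)\le G(x)\le G(0)$.

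(b) Apply the Markov brothers' inequality to $G/G(0)-1$. For the second statement, let $g=G(0)=\sum_j\eta_j$. The hypothesis gives $0\le G(x)\le2/x$, which suffices for $x\ge1/g$. For $x\le1/g$, all factors $1-\eta_jx$ lie in $[0,1]$. Their product is then at least $1-gx$, so $G(x)\le g$.

(c) For the first schedule, $p(x)=(1-x)^J$ and the claim is immediate. For the second, put $n=J+1$. Factoring the Chebyshev polynomial of the second kind gives
$$p(\sin^2y)=\Big(\frac{\sin ny}{n\sin y}\Big)^2.$$
Thus $p\ge0$, and expansion at $y=0$ gives $\sum_j\eta_j=(n^2-1)/3=\tau$. The lower bound follows as in (b).

For $x\le\sin^2(\pi/n)$, all factors are nonnegative, so $p(x)\le e^{-\tau x}\le(1+\tau x)^{-1}$. For larger $x$ we have $n^2x\ge4$, so $p(x)\le1/(n^2x)\le(1+\tau x)^{-1}$. ∎

### B.2 Proof of Lemma 4.1

Write $\Sigma=\Sigma_t$, with pseudoinverse $\Sigma^+$. Define $F(x)=(1-G_t(x)/G_t(0))/x$ and $F(0)=0$. Regularity gives $|F(x)|\le\min\{\tau,1/x\}$. Substituting $G_t(\Sigma)=G_t(0)(I-\Sigma F(\Sigma))$ into (1) proves (3), with $P_{ij}=\phi_i^\top F(\Sigma)\phi_j$.

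Let $\bar\phi=\sum_i(n_i/t)\phi_i$. Since $\bar\phi\bar\phi^\top\preceq\Sigma$, we have $\bar\phi^\top\Sigma^+\bar\phi\le1$. Also, $\|\phi_i-\bar\phi\|^2\le2w$. Therefore
$$\big\||F(\Sigma)|^{1/2}\phi_i\big\|\le1+\sqrt{2\tau w}\le1+\sqrt2,$$
and $|P_{ij}|\le(1+\sqrt2)^2<6$.

For (4), assume $n_l>0$ and $i\ne j$, and let $\psi=\phi_i-\phi_j$. On the simplex, $\psi^\top\Sigma\psi=w^2(n_i+n_j)/t$. The vector $\phi_l$ lies in the range of $\Sigma$, and $\phi_l^\top\Sigma^+\phi_l\le t/n_l$. Hence
$$|P_{li}-P_{lj}|\le\sqrt{t/n_l}\;\tau\|\Sigma^{1/2}\psi\|\le\sqrt{(n_i+n_j)/n_l}.$$
Multiply by $n_l/t$ and use $n_l\le t$. ∎

### B.3 Proof of Lemma 4.2

Call an arm *fresh* if $n_i\le1$. Call a time $t$ *late* if at least $K/2$ arms are not fresh. A late time satisfies $t\ge K\ge t_0$, so the model chooses $a_{t+1}$. We bound the number of fresh pulls at late times. All numerical inequalities below hold when $C_0$ is large enough.

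Fix a late time and condition on the history. Since all rewards are zero, scaling lets us take $\sigma_t=1$. Then $Y_i=\sqrt{n_i}z_i$ for independent standard normals $z_i$. By (3), $\alpha_i=Y_i-n_im_i$, where each $m_i$ is a centered Gaussian with variance at most $36/t$.

**Step 1: a typical event.** At most $K/8$ arms have $n_i>8t/K$. Hence at least $3K/8$ arms have $2\le n_i\le8t/K$. Sort these arms by increasing count. Let $\mathcal A$ be the first $\lfloor K/8\rfloor$ of them, and let $\mathcal B$ be the next $\lfloor K/8\rfloor$. Put $\nu=\max_{j\in\mathcal A}n_j\ge2$ and $q=\sqrt{\log K}$.

Let $\Omega$ be the event on which:

- $|z_i|\le3\sqrt\Lambda$ and $|m_i|\le18\sqrt{\Lambda/t}$ for every arm that has been pulled;
- some $j\in\mathcal B$ has $z_j\ge q$;
- at least half of the arms $j\in\mathcal A$ have $|z_j|\le1$.

The first condition fails with probability at most $4KT^{-9/2}$. The second fails with probability at most $\exp(-|\mathcal B|K^{-1/2}/(6q))\le\exp(-K^{1/3})$. By Hoeffding's inequality, the third fails with probability at most $e^{-cK}$. Thus $\mathbb P(\Omega^c)\le T^{-2}$.

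On $\Omega$, every arm with $n_j\le8t/K$ has $\sqrt{n_j}|m_j|\le1/2$. The second condition then gives $\max_j\alpha_j\ge\sqrt\nu(q-1/2)$. An unpulled arm has $\alpha_i=0$, so it is not selected on $\Omega$.

For an arm with $n_i=1$, let $W_i$ be the event that $\Omega$ holds and $\alpha_i$ is maximal. On $W_i$,
$$\sqrt\nu\,(q-1)\le Y_i\le3\sqrt\Lambda.\tag{8}$$
If $\nu>\Lambda$, every $W_i$ is therefore empty. In the next step, assume $\nu\le\Lambda$.

**Step 2: arms with more pulls are much more likely to be selected.** Fix $i$ with $n_i=1$ and $j\in\mathcal A$. Let $W_{ij}=W_i\cap\{|z_j|\le1\}$. Consider the map
$$Y_i'=Y_j-3,\qquad Y_j'=Y_i+3,\qquad Y_l'=Y_l\quad(l\ne i,j).$$
It is a volume-preserving bijection on the coordinates of the pulled arms.

On $W_{ij}$, both $|n_im_i|$ and $|n_jm_j|$ are at most $18\Lambda\sqrt{\Lambda/K}\le1/2$. By (4), the map changes each correction $n_lm_l$ by at most $\sqrt{2\Lambda/K}\,(4\sqrt\Lambda+3)\le1/2$. Consequently,
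$$\alpha_j'\ge Y_i+2,\qquad\alpha_i'\le Y_i,\qquad\alpha_l'\le\alpha_i+\tfrac12\le Y_i+1\quad(l\ne i,j).$$
So $j$ is the unique maximizer on the image of $W_{ij}$.

Since $|Y_j|\le\sqrt\nu$ and $n_j\ge2$, the logarithm of the Gaussian density at $Y'$ exceeds that at $Y$ by at least
$$\tfrac12\Big(Y_i^2-(\sqrt\nu+3)^2-\tfrac12(Y_i+3)^2\Big)\ge\frac{Y_i^2}5\ge\frac{q^2}3.$$
Here we used (8), $\nu\ge2$, and that $q$ is large. It follows that $\mathbb P(a_{t+1}=j)\ge K^{1/3}\,\mathbb P(W_{ij})$.

The third condition in $\Omega$ gives $\sum_{j\in\mathcal A}\mathbb P(W_{ij})\ge|\mathcal A|\,\mathbb P(W_i)/2$. Summing over $j$ and then over $i$, and using $|\mathcal A|\ge K/9$, we get
$$\sum\nolimits_i\mathbb P(W_i)\le18K^{-1/3}\,\mathbb P(a_{t+1}\in\mathcal A).$$

**Step 3: summation over time.** At every late time, whatever the value of $\nu$, we have shown that conditionally on the history,
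$$\mathbb P(a_{t+1}\text{ is fresh})\le18K^{-1/3}\,\mathbb P(2\le n_{a_{t+1}}\le\Lambda)+T^{-2}.$$
Over the whole run, at most $K\Lambda$ pulls go to an arm whose current count lies in $[2,\Lambda]$. The expected number of fresh pulls at late times is therefore at most $18K^{2/3}\Lambda+1\le K/8$.

Up to the first late time, at most $\lceil K/2\rceil$ arms cease to be fresh. The expected number of fresh arms at the end is thus at least $K-\lceil K/2\rceil-K/8\ge K/4$. ∎

### B.4 Proof of Lemma 4.4

For $2^l\le t<2^{l+1}$, we have
$$A_t\succeq\frac{2^l}\tau I+\sum\nolimits_{2^l<s\le t}\phi_{a_s}\phi_{a_s}^\top.$$
This range contains at most $2^l$ values of $t$. By Lemma A.2 with $\mu=2^l/\tau$, it contributes at most $2D$ to the sum. There are at most $3\Lambda$ such ranges. ∎

### B.5 Proof of Lemma 4.5

For each $t\le T$, apply Lemma A.2 with $\mu=t/\tau$ and $\delta=T^{-2}$. This gives an event $E$ of probability at least $1-1/T$ on which, for all $t$,
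$$\Big\|\sum\nolimits_{s\le t}\xi_s\phi_{a_s}\Big\|^2_{A_t^{-1}}\le D+4\Lambda.$$
Fix a history of length $t$ that satisfies this inequality.

By Lemma 3.1(c), $G_t(x)$ lies between $\tau/(1+\tau x)$ and twice this value. Hence $G_t(\Sigma_t)/t=Z_tA_t^{-1}$, where $Z_t$ is a function of $V_t$ and $I\preceq Z_t\preceq2I$. The score $f_i=\langle\phi_i,\theta_t\rangle$ is therefore Gaussian, with standard deviation in $[\sigma v_t(i),2\sigma v_t(i)]$. Its mean satisfies
$$\mathbb E_tf_i-h_i=\phi_i^\top Z_tA_t^{-1}\sum\nolimits_{s\le t}\xi_s\phi_{a_s}-\phi_i^\top p(\Sigma_t)\theta^*.$$
Since $p(\Sigma_t)^2\preceq(I+\tau\Sigma_t)^{-1}=(t/\tau)A_t^{-1}$, we obtain $|\mathbb E_tf_i-h_i|\le\beta\omega_t(i)$.

Let $E'$ be the event that $|f_i-h_i|\le\beta'\omega_t(i)$ for all $i$. A union bound shows that its conditional probability is at least $1-T^{-2}$. With conditional probability at least $0.15-T^{-2}\ge0.1$, the event $E'$ holds and $f_{a^*}$ is at least one standard deviation above its mean. In that case,
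$$h_{a^*}-\beta\omega_t(a^*)+\sigma v_t(a^*)\le f_{a^*}\le f_{a_{t+1}}\le h_{a^*}+\beta'\omega_t(a_{t+1}).$$
Since widths are nonnegative, this proves (5).

On $E'$ we also have $h_{a^*}-h_{a_{t+1}}\le|h_{a^*}-f_{a^*}|+\beta'\omega_t(a_{t+1})$. Therefore
$$\mathbb E_t[h_{a^*}-h_{a_{t+1}}]\le\beta\omega_t(a^*)+2\sigma v_t(a^*)+\beta'e_t+T^{-2}.$$
Substituting (5) gives (6). ∎

### B.6 Proof of Lemma 4.6

Let $g(\mu)=\mu\,\phi_i^\top(V_t+\mu I)^{-1}\phi_i$. In an eigenbasis of $V_t$, this is a nonnegative combination of functions $\mu/(x+\mu)$ with $x\ge0$. Hence $g$ is concave, and differentiation gives $g'(t/\tau)=v_t(i)^2$. Since $V_{t+1}\succeq V_t$,
$$(t+1)\omega_{t+1}(i)^2\le\tau g\Big(\frac{t+1}\tau\Big)\le\tau g\Big(\frac t\tau\Big)+g'\Big(\frac t\tau\Big)=t\,\omega_t(i)^2+v_t(i)^2.\qquad∎$$

### B.7 Proof of Theorem 4.9

Let $w=1/((L+1)\tau)$ and $Q=\lceil C\Lambda\rceil$, with $C$ large. Take $Q$ blocks of $Q$ arms each, and one more block consisting of arm $0$. Apply Lemma A.1 with $w_1=w_2=w/2$.

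Arm $0$ has rewards $\mathcal N(\varepsilon,1)$, where $\varepsilon=\min\{S\sqrt w,n^{-1/2}\}$. All other rewards are $0$. Since $H\succeq w\,\mathrm{diag}(1,0,\dots,0)$, the norm constraint holds.

With probability at least $0.15$, the first $n$ rewards of arm $0$ have a nonpositive sum. Assume this, and consider a time $t\ge Kn$ at which $n_0=n$. Divide all perturbed rewards by $\sigma_t$, and write the rescaled unperturbed sum of arm $0$ as $-X$, where $X\ge0$.

Up to a common shift and a common positive factor, the score of arm $0$ is $\alpha_0$. The average score in any other block $B$ is $\frac{1+1/Q}2\sum_{i\in B}\alpha_i$.

Let $m_i$ be the perturbation part of $t^{-1}\sum_jP_{ij}Y_j$. At least $Q/2$ of the large blocks have total count $n_B\in[Qn,2t/Q]$. Hence, with conditional probability at least $1-T^{-2}$:

- all $|m_i|$ are at most $18\sqrt{\Lambda/t}$;
- the perturbations of arm $0$ sum to at most $3\sqrt{n\Lambda}$;
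- the perturbations of one such block $B$ sum to at least $\sqrt{n_B}$.

On this event, (3) gives $\alpha_0\le4\sqrt{n\Lambda}-X/2$ and
$$\sum\nolimits_{i\in B}\alpha_i\ge\sqrt{n_B}\Big(1-18\sqrt{2\Lambda/Q}\Big)-\frac{12X}Q\ge\frac{\sqrt{Qn}}2-\frac X2.$$
The average score in $B$ is then at least $\sqrt{Qn}/4-X/2>\alpha_0$, so arm $0$ is not selected.

By a union bound over time, arm $0$ is pulled at most $n$ times with probability at least $0.1$. Hence $R_T\ge0.1\,\varepsilon(T-n)\ge\varepsilon T/20$. ∎

### B.8 Proof of Theorem 4.10

Let $\delta^2=c_0/(\tau\Lambda)$ for a small constant $c_0$. By Lemma A.1, we may take $\phi_1=(1,0)$ and $\phi_2=(\cos\delta,\sin\delta)$. Arm $1$ has reward $0$. Arm $2$ is Bernoulli with mean $\varepsilon=\min\{1/2,S\sqrt{1-\cos\delta}\}$, so the norm constraint holds.

Condition on the first reward of arm $2$ being $0$. Consider the Gaussian process $\theta_t$ obtained by pulling arm $1$ in all later rounds. It suffices to show that, with constant probability, $\langle\phi_1-\phi_2,\theta_t\rangle>0$ for all $2\le t\le T$. On that event the algorithm follows this process. By scaling, assume $\sigma_2=1$.

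**The eigenbasis.** The matrix $\Sigma_t=((t-1)\phi_1\phi_1^\top+\phi_2\phi_2^\top)/t$ has eigenvalues $\mu_t\le\delta^2/t$ and $1-\mu_t$, with $\mu_2=\sin^2(\delta/2)$. The corresponding eigenvectors are $(\sin y_t,-\cos y_t)$ and $(\cos y_t,\sin y_t)$, where $2y_t=\arg(t-1+e^{2\mathrm i\delta})$. The angles $y_t>0$ decrease from $y_2=\delta/2$. So the increments $\Delta_t=y_{t-1}-y_t$ are nonnegative and sum to at most $\delta/2$.

Let $(u_t,b_t)$ be the coordinates of $\theta_t$ in this basis. If $u_t>0$, then
$$\langle\phi_1-\phi_2,\theta_t\rangle=(\sin y_t+\sin(\delta-y_t))u_t+(\cos y_t-\cos(\delta-y_t))b_t\ge\frac\delta2(u_t-\delta|b_t|).\tag{9}$$

**The recursion.** Put $g=G(0)$. From $1/2\le G(1)\le2g$, we get $g\ge1/4$. At $x=1/(2\tau)$ we have $G(x)\ge g/2$ and $xG(x)\le2$, so $g\le8\tau$.

We have $(u_2,b_2)=(\zeta_2,\zeta_2')$, and for $t\ge3$,
$$u_t=p(\mu_t)(u_{t-1}\cos\Delta_t-b_{t-1}\sin\Delta_t)+\zeta_t,$$
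$$b_t=p(1-\mu_t)(b_{t-1}\cos\Delta_t+u_{t-1}\sin\Delta_t)+\zeta_t'.$$
The injected noise has covariance $\sigma_t^2G(\Sigma_t)^2\Sigma_t/t$. Thus all $\zeta_t$ and $\zeta_t'$ are independent centered Gaussians, with standard deviations at most $2g\delta/t$ and $2/\sqrt t$ respectively. The standard deviation of $\zeta_2$ lies in $[g\delta/8,g\delta]$.

Let $\Pi_t=\prod_{s=3}^tp(\mu_s)\cos\Delta_s$. For small $c_0$,
$$1\ge\Pi_t\ge1-2g\delta^2\Lambda-\delta^2/8\ge1/2.$$

**Persistence of the first perturbation.** Consider the three independent events
$$\zeta_2\in[200g\delta,201g\delta],\qquad\max_t\Big|\sum\nolimits_{s=3}^t\zeta_s/\Pi_s\Big|\le4g\delta,\qquad\max_t|\zeta_t'|\le4.$$
The first has probability at least an absolute constant. The second has probability at least $1/2$ by Kolmogorov's inequality, since the total variance is at most $8g^2\delta^2$. The third fails with probability at most $\sum_{t\ge2}2e^{-2t}<1/2$.

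On their intersection, put $\bar u=\max_t|u_t|$ and $\bar b=\max_t|b_t|$. The two recursions give
$$|u_t/\Pi_t-\zeta_2|\le4g\delta+\delta\bar b,\qquad\bar b\le8+\delta\bar u.$$
Hence $\bar u\le205g\delta+\delta\bar b$. Since $g\delta^2\le8c_0$, it follows that $\bar b\le9$ for small $c_0$, and so $\delta\bar b\le36g\delta$. Therefore
$$u_t\ge\tfrac12(200-4-36)g\delta>\delta\bar b\qquad\text{for all }t.$$
By (9), arm $2$ is never pulled again on this event. Thus $R_T\ge c\,\varepsilon T$, which proves the theorem. ∎
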